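# A SHORT CONVERGENCE PROOF FOR PROJECTIVE SPLITTING IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Iusem and Svaiter for their splitting method, which seeks a zero of the sum of two maximal monotone operators in a reflexive Banach space. One inequality shows directly that the residuals of the proximal steps tend to zero. No a priori bound on the proximal points is needed, so the coercivity hypothesis on the auxiliary functions can be dropped. Suppose that a zero exists and that the relaxation constant is smaller than 1, a restriction which is implicit in the original proof and cannot be removed. Under a subset of the original hypotheses, the iterates are then bounded and their weak cluster points are primal-dual solutions. If the auxiliary functions also have weakly continuous derivatives, the whole sequence converges weakly.

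2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C25.

*Key words and phrases.* Projective splitting, maximal monotone operators, Bregman distances, reflexive Banach spaces.

## 1. Introduction

Throughout the paper $X$ is a real reflexive Banach space with dual $X^*$, and $A,B:X\to\mathcal P(X^*)$ are maximal monotone. Problem P asks for a point $z\in X$ with

$$0\in A(z)+B(z).$$

Its solutions are the first components of the elements of the *extended solution set*

$$S_e(A,B)=\{(z,w)\in X\times X^*:\ -w\in A(z),\ w\in B(z)\}.$$

Projective splitting was introduced in Hilbert spaces by Eckstein and Svaiter [8]. From the current pair $p^k=(z^k,w^k)$, one proximal step for each operator produces an affine function $\varphi_k$ which is nonpositive on $S_e(A,B)$. The pair is then moved toward the hyperplane $\{\varphi_k=0\}$. Bauschke [2] showed that the analysis does not require maximality of $A+B$.

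Iusem and Svaiter [10] carried the method to reflexive spaces by means of Bregman distances. Their main result, Theorem 4.4 in [10], is the subject of this note.

The central task is to show that the residual $r_k$ of the two proximal steps tends to 0. In a Hilbert space with the usual resolvents, $\varphi_k(p^k)$ dominates a positive multiple of $r_k^2$, and this settles the matter. Quadratic estimates of this kind appear in [8] and in Proposition 3.5 of [1]. Theorem 4.2 of Bùi and Combettes [3], also set in Hilbert spaces, takes the required implication as a hypothesis, which holds for strongly monotone Lipschitz kernels.

For general Bregman distances the quadratic estimate fails. In [10] one first shows that the four sequences produced by the proximal steps are bounded. This uses coercivity of the auxiliary function, boundedness of its derivative on bounded sets, and monotonicity of $A$ and $B$. One then deduces in turn that $\varphi_k(p^k)$, the primal residuals and the dual residuals tend to 0. The complete proof also quotes four results on Bregman distances and projections from [9], and a closedness lemma from [13] based on Fitzpatrick functions.

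The closest later work known to us is that of Combettes and Nguyen [7], on a different, strongly convergent algorithm. It likewise involves coercivity assumptions and boundedness lemmas, and it identifies cluster points through the sum theorem for maximal monotone operators.

We avoid the boundedness argument altogether. For each $\varepsilon>0$ there are constants $K,K'$ such that

$$r_k\ \le\ \varepsilon+K\varphi_k(p^k)\ \le\ \varepsilon+K'\,\|p^{k+1}-p^k\|\,r_k. \tag{1.1}$$

The first inequality holds however far the proximal points are from the iterates. Since $p^{k+1}-p^k\to0$, the last term is eventually absorbed by the left hand side. Thus all the residuals tend to 0 at once, without any use of coercivity.

The use of (1.1) is the contribution of this note. The remaining steps are known arguments, reduced to a few lines each and credited where they occur. Apart from elementary properties of convex functions and of the weak topology of reflexive spaces, the convergence proof quotes no result.

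Section 2 contains two elementary lemmas. Section 3 states the algorithm and corrects the range printed in [10] for its relaxation constant. Section 4 proves the theorem.

## 2. Preliminaries

For a reflexive space $E$, let $\mathcal F(E)$ be the set of strictly convex, lower semicontinuous, Gâteaux differentiable functions $f:E\to\mathbb R$. The *Bregman distance* of $f\in\mathcal F(E)$ is

$$D_f(x,z)=f(x)-f(z)-\langle x-z,f'(z)\rangle .$$

It is convex in $x$, vanishes for $x=z$, and is positive otherwise. Expanding the definition gives

$$D_f(x,z)+D_f(z,x)=\langle x-z,f'(x)-f'(z)\rangle, \tag{2.1}$$

$$D_f(u,z)-D_f(u,x)-D_f(x,z)=\langle u-x,f'(x)-f'(z)\rangle. \tag{2.2}$$

By (2.1), $f'$ is strictly monotone. Formula (2.2) is the three-point identity of [6].

Put $\nu_f(z,t)=\inf\{D_f(x,z):\|x-z\|=t\}$. We keep the labels used in [10] for the possible hypotheses on $f$.

- **H0:** $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
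- **H1:** For each $x$, the function $D_f(x,\cdot)$ has bounded sublevel sets.
- **H2:** $\inf_{z\in C}\nu_f(z,t)>0$ whenever $C$ is bounded and $t>0$.
- **H3:** On each bounded set, $f'$ is uniformly continuous.
- **H4:** $f'(E)=E^*$.
- **H5:** $f'$ is continuous from the weak to the weak\* topology.

The first lemma is the source of (1.1). What matters is that only one of the two points is confined to a bounded set. Item (i) expresses the known growth of $\nu_f(z,\cdot)$, see [5]. Item (ii) uses the standard argument relating smoothness of a function to convexity of its conjugate, see [14].

**Lemma 2.1.** *Let $f\in\mathcal F(E)$, let $C\subset E$ be nonempty and bounded, and let $\varepsilon>0$.*

i) *If $f$ satisfies H2, there is $K>0$ such that*
$$\|x-z\|\le\varepsilon+K D_f(x,z)\qquad(z\in C,\ x\in E).$$

ii) *If $f$ satisfies H3, there is $K>0$ such that*
$$\|f'(x)-f'(z)\|\le\varepsilon+K D_f(z,x)\qquad(z\in C,\ x\in E).$$

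*Proof.* i) Let $\nu>0$ be a lower bound for $\nu_f(\cdot,\varepsilon)$ on $C$. We may assume that $\|x-z\|>\varepsilon$. With $s=\varepsilon/\|x-z\|$, convexity gives

$$\nu\le D_f(z+s(x-z),z)\le sD_f(x,z).$$

Hence $K=\varepsilon/\nu$ works.

ii) By H3, there is $t>0$ such that $\|f'(z+d)-f'(z)\|\le\varepsilon$ whenever $z\in C$ and $\|d\|\le t$. For such $z$ and $d$, (2.1) gives $D_f(z+d,z)\le t\varepsilon$. By (2.2),

$$\langle d,f'(x)-f'(z)\rangle=D_f(z+d,z)+D_f(z,x)-D_f(z+d,x)\le t\varepsilon+D_f(z,x).$$

Taking the supremum over $\|d\|\le t$, we see that $K=1/t$ works. □

Let $\Phi$ be the family of all functions on $X\times X^*$ of the form

$$\begin{aligned}\varphi(z,w)&=\langle z-x,b-w\rangle+\langle z-y,a+w\rangle\\ &=\langle z,a+b\rangle+\langle x-y,w\rangle-\langle x,b\rangle-\langle y,a\rangle,\end{aligned} \tag{2.3}$$

where $b\in B(x)$ and $a\in A(y)$. By the second expression, each $\varphi\in\Phi$ is affine and weakly continuous. The next fact appears in Proposition 2.2 of [1] and Proposition 2.1 of [7]. We derive it from the definition of maximality.

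**Lemma 2.2.** *A pair $p=(z,w)$ belongs to $S_e(A,B)$ if and only if $\varphi(p)\le0$ for all $\varphi\in\Phi$.*

*Proof.* Let $(x,b)$ range over the graph of $B$. If $w\in B(z)$, the term $\langle z-x,b-w\rangle$ is always nonpositive, and it vanishes at $(x,b)=(z,w)$. If $w\notin B(z)$, maximality makes it positive for some $(x,b)$. The same alternative holds for $\langle z-y,a+w\rangle$, according to whether or not $-w\in A(z)$.

Thus both terms are nonpositive when $p\in S_e(A,B)$. Otherwise one term can be made positive and, independently, the other nonnegative. □

## 3. The splitting algorithm

We give $X\times X^*$ the norm $\|(z,w)\|=\|z\|+\|w\|$ and identify its dual with $X^*\times X$. In our notation, Algorithm BS of [10] reads as follows.

i) **Initialization:** Fix $p^0=(z^0,w^0)\in X\times X^*$, a constant $\bar\rho\in[0,1)$, and sequences $\{\lambda_k\},\{\mu_k\}\subset[\underline\theta,\bar\theta]\subset(0,\infty)$. Fix $f\in\mathcal F(X)$ and $g\in\mathcal F(X^*)$, and set $h(z,w)=f(z)+g(w)$.

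ii) **Proximal step:** From $p^k=(z^k,w^k)$, compute $x^k,y^k\in X$, $b^k\in B(x^k)$ and $a^k\in A(y^k)$ with

$$\lambda_k(b^k-w^k)=f'(z^k)-f'(x^k),\qquad \mu_k(a^k+w^k)=f'(z^k)-f'(y^k). \tag{3.1}$$

iii) **Projection step:** Let $\varphi_k\in\Phi$ be given by (2.3) with data $x^k,b^k,y^k,a^k$, and let $n^k=(a^k+b^k,\,x^k-y^k)$ be its derivative. Stop if $\varphi_k(p^k)=0$. If not, pick any $p^{k+1}\in X\times X^*$ and $\eta_k\in\mathbb R$ with

$$h'(p^{k+1})=h'(p^k)+\eta_kn^k, \tag{3.2}$$

$$0\le\varphi_k(p^{k+1})\le\bar\rho\,\varphi_k(p^k). \tag{3.3}$$

Note that $h\in\mathcal F(X\times X^*)$, that $h'=(f',g')$, and that $D_h$ is the sum of $D_f$ and $D_g$ evaluated at the respective components.

**Remark 3.1.** In [10] the Projection step is written in terms of

$$\gamma_k=\langle x^k,b^k\rangle+\langle y^k,a^k\rangle,\qquad \delta_k=\langle p^k,n^k\rangle.$$

Since $\varphi_k=\langle\cdot,n^k\rangle-\gamma_k$, the stopping test $\gamma_k=\delta_k$ is the one above. Formulae (3.6)–(3.7) of [10] are the components of (3.2). Subtracting $\gamma_k$ throughout formula (3.8) of [10] gives (3.3).

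**Remark 3.2.** The range printed in [10] is $\bar\rho\in(0,1]$, but the theorem is false for $\bar\rho=1$. Take

$$X=\mathbb R,\quad A=B=I,\quad f(t)=g(t)=t^2/2,\quad \lambda_k=\mu_k=1,\quad p^0=(2,0).$$

Then $x^0=y^0=a^0=b^0=1$ and $\varphi_0(p^0)=2$. If $\bar\rho=1$, the choice $\eta_k=0$, $p^{k+1}=p^0$ is admissible for every $k$, although $S_e(A,B)=\{(0,0)\}$.

The proof in [10] needs $1-\bar\rho>0$ in its formula (4.22). Remark 3.4 there suggests that the weights $\bar\rho$ and $1-\bar\rho$ were meant to be interchanged, which gives exactly our range $[0,1)$. The assertions on boundedness and on consecutive differences do remain true for $\bar\rho=1$, and our proof of them covers that value.

**Remark 3.3.** The convergence theorem concerns any sequence which obeys the rules above. Solvability of the steps is a separate matter, which plays no part in Section 4 and is the only reason for assuming H4.

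If $f\in\mathcal F(X)$ satisfies H4, then $f'+T$ is onto for every maximal monotone $T$ (Corollary 3.1 in [4]), so (3.1) can be solved. Next, $n^k=0$ forces $\varphi_k\equiv0$, so $\{\varphi_k=0\}$ is a closed hyperplane unless the algorithm stops. If $f$ and $g$ satisfy H2, then $D_h(\cdot,p^k)$ has bounded sublevel sets by Lemma 2.1(i). It therefore attains its minimum on this hyperplane, and the minimizer satisfies (3.2) and (3.3).

## 4. Convergence analysis

We first dispose of finite termination.

**Proposition 4.1.** *At every iteration $\varphi_k(p^k)\ge0$. If equality holds, then $p^k\in S_e(A,B)$.*

*Proof.* By (2.3), (3.1) and (2.1),

$$\varphi_k(p^k)=\frac{D_f(x^k,z^k)+D_f(z^k,x^k)}{\lambda_k}+\frac{D_f(y^k,z^k)+D_f(z^k,y^k)}{\mu_k}\ge0. \tag{4.1}$$

Equality forces $x^k=y^k=z^k$. Then (3.1) gives $w^k=b^k\in B(z^k)$ and $-w^k=a^k\in A(z^k)$. □

The following Fejér-type inequality is that of Lemma 4.3 in [10]. To obtain it, one only needs the sign of $\eta_k$.

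**Lemma 4.2.** *If the algorithm does not stop at iteration $k$, then for all $p\in S_e(A,B)$,*

$$D_h(p,p^{k+1})+D_h(p^{k+1},p^k)\le D_h(p,p^k).$$

*Proof.* We may assume that $p^{k+1}\ne p^k$. Strict monotonicity of $h'$ and (3.2) give

$$0<\langle p^{k+1}-p^k,\eta_kn^k\rangle=\eta_k\,[\varphi_k(p^{k+1})-\varphi_k(p^k)].$$

The bracket is nonpositive by (3.3) and (4.1), so $\eta_k<0$. Moreover $\varphi_k(p)\le0\le\varphi_k(p^{k+1})$, by Lemma 2.2 and (3.3). Hence (2.2) and (3.2) yield

$$D_h(p,p^k)-D_h(p,p^{k+1})-D_h(p^{k+1},p^k)=\eta_k\,[\varphi_k(p)-\varphi_k(p^{k+1})]\ge0.\qquad\square$$

We can now prove the theorem. Recall that a bounded sequence in a reflexive space has weak cluster points, that each of them is the weak limit of a subsequence, and that the sequence converges weakly if there is only one.

**Theorem 4.3.** *Suppose that problem P has a solution, that $f$ satisfies H1–H3, and that $g$ satisfies H1 and H2. Let $p^k=(z^k,w^k)$ be an infinite sequence generated by Algorithm BS, with $\bar\rho\in[0,1)$.*

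i) *The sequence $\{p^k\}$ is bounded, $\|p^{k+1}-p^k\|\to0$, and*

$$r_k:=\|x^k-z^k\|+\|y^k-z^k\|+\|b^k-w^k\|+\|a^k+w^k\|\to0 .$$

*Every weak cluster point of $\{p^k\}$ lies in $S_e(A,B)$, and every weak cluster point of $\{z^k\}$ solves problem P.*

ii) *If $f$ and $g$ also satisfy H5, there is $(z^*,w^*)\in S_e(A,B)$ such that*

$$z^k,\ x^k,\ y^k\rightharpoonup z^*,\qquad w^k,\ b^k\rightharpoonup w^*,\qquad a^k\rightharpoonup-w^*.$$

*Proof.* *Step 1: the iterates.* The set $S_e(A,B)$ is nonempty. For each $p$ in it, Lemma 4.2 shows that $\{D_h(p,p^k)\}$ is nonincreasing, hence convergent, and that $D_h(p^{k+1},p^k)\to0$. By H1 for $f$ and $g$, the sequences $\{z^k\}$ and $\{w^k\}$ are bounded.

Lemma 2.1(i), with $C=\{z^k:k\ge0\}$, now gives $\limsup_k\|z^{k+1}-z^k\|\le\varepsilon$ for every $\varepsilon>0$. The same argument applies to $g$ and $\{w^k\}$, so $\|p^{k+1}-p^k\|\to0$.

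*Step 2: the residuals.* Fix $\varepsilon>0$. By (3.1),

$$r_k\le\|x^k-z^k\|+\|y^k-z^k\|+\underline\theta^{-1}\big(\|f'(x^k)-f'(z^k)\|+\|f'(y^k)-f'(z^k)\|\big).$$

Apply Lemma 2.1 to these four norms, with the same set $C$ and with $\varepsilon/(2+2\underline\theta^{-1})$ in place of $\varepsilon$. The four Bregman distances which appear are those in (4.1), and their sum is at most $\bar\theta\varphi_k(p^k)$. Hence there is $K>0$, independent of $k$, such that

$$r_k\le\varepsilon+K\varphi_k(p^k). \tag{4.2}$$

Both components of $n^k$ have norm at most $r_k$, by the triangle inequality. So (3.3) gives

$$(1-\bar\rho)\,\varphi_k(p^k)\le\varphi_k(p^k)-\varphi_k(p^{k+1})=\langle p^k-p^{k+1},n^k\rangle\le\|p^{k+1}-p^k\|\,r_k. \tag{4.3}$$

By (4.3) and Step 1, $K\varphi_k(p^k)\le r_k/2$ for all large $k$. For these $k$, (4.2) gives $r_k\le2\varepsilon$. Thus $r_k\to0$.

*Step 3: the cluster points.* Fix $\varphi\in\Phi$, with data $b\in B(x)$ and $a\in A(y)$. By monotonicity,

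$$\langle x^k-x,b-b^k\rangle+\langle y^k-y,a-a^k\rangle\le0.$$

Replacing $x^k,y^k,b^k,a^k$ by $z^k,z^k,w^k,-w^k$ turns the left hand side into $\varphi(p^k)$. The resulting change tends to 0, because $r_k\to0$ and $\{p^k\}$ is bounded. Hence $\limsup_k\varphi(p^k)\le0$.

Since $\varphi$ is weakly continuous, $\varphi(p^*)\le0$ at every weak cluster point $p^*$ of $\{p^k\}$. As $\varphi$ was arbitrary, Lemma 2.2 gives $p^*\in S_e(A,B)$. Since $\{w^k\}$ is bounded, every weak cluster point of $\{z^k\}$ is the first component of such a $p^*$. This proves (i).

*Step 4: uniqueness.* Assume H5, and let $p,q$ be weak cluster points of $\{p^k\}$. Both lie in $S_e(A,B)$, so by Step 1 the sequence

$$\langle p-q,h'(p^k)\rangle=h(p)-h(q)+D_h(q,p^k)-D_h(p,p^k)$$

converges. Compute its limit along subsequences converging weakly to $p$ and to $q$. By H5 we obtain

$$\langle p-q,h'(p)\rangle=\langle p-q,h'(q)\rangle,$$

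and strict monotonicity of $h'$ gives $p=q$. Thus $\{p^k\}$ converges weakly to some $(z^*,w^*)\in S_e(A,B)$. The other limits in (ii) follow from $r_k\to0$. □

**Remark 4.4.** Step 3 is the classical device of testing against fixed points of the graph, which goes back to Minty [11]. It takes the place of Lemma 5 in [13], where the same idea is expressed through Fitzpatrick functions. Step 4 is Opial's argument [12] in its Bregman form, as in [10], and it uses H5 only along sequences.

**Remark 4.5.** Theorem 4.4 of [10] assumes H0–H4 for both $f$ and $g$. With the correction in Remark 3.2, it is therefore contained in Theorem 4.3, which uses neither H0 nor H4, and does not use H3 for $g$.

These hypotheses are strictly weaker. On $\mathbb R$, the function $f(t)=|t|-\log(1+|t|)$ has the bounded, Lipschitz, strictly increasing derivative $t/(1+|t|)$. It thus satisfies H2, H3 and H5, but neither H0 nor H4. It also satisfies H1, because $D_f(s,t)-\log(1+|t|)$ is bounded in $t$ for each fixed $s$.
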